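\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\pe}{\phi_{emp}}
\newcommand{\convd}{\stackrel{\mathcal D}{\rightarrow}}

\begin{document}
\title{Breakdown of the distinguished logarithm in decompounding under Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound Poisson process with known intensity is observed at low frequency in the presence of an independent Brownian motion. Its jump density can be estimated by Fourier inversion of the distinguished logarithm of the empirical characteristic function. We ask how heavy the tails of the jumps may be for this to work. For tails that vary regularly in $\log y$ with index in $(-1,0],$ we find a critical bandwidth $h_*$ and determine $h_*^{-2}$ up to an error that tends to zero. Above $h_*$ the estimator has the same normal limit as for light tails. Below $h_*,$ at almost every point, its absolute value exceeds $e^n$ with probability tending to one. The constant in $h_*$ comes from a branching structure in the empirical characteristic function and is expressed through the Bessel function $I_0.$
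\end{abstract}

\section{Introduction}

Suppose that the sum of a compound Poisson process and an independent standard Brownian motion is recorded at times $1,\ldots,n.$ Its increments $X_j=Y_j+Z_j$ are independent copies of
\[
X=Y+Z,\qquad Y=W_1+\cdots+W_N.
\]
Here $N$ is Poisson with known mean $\lambda>0,$ the jumps $W_i$ have an unknown density $f,$ the noise $Z$ is standard normal, and all these variables are independent. The characteristic functions are related by
\[
\phi_X(t)=\phi_Y(t)e^{-t^2/2},\qquad \phi_Y(t)=e^{-\lambda+\lambda\phi_f(t)}.
\]
Let $\pe(t)=n^{-1}\sum_{j=1}^ne^{itX_j}$ and let $h>0$ be a bandwidth. Gugushvili (2007) proposed to estimate $f$ by
\begin{equation}\label{fnh}
f_{nh}(x)=\frac1{2\pi\lambda}\int_{-1/h}^{1/h}e^{-itx}\Log\left(e^{\lambda+t^2/2}\pe(t)\right)dt,
\end{equation}
or by its truncation $\hat f_{nh}(x)$ at the levels $\pm C\log n.$ The symbol $\Log$ stands for the distinguished logarithm, that is, the branch which is continuous in $t$ and equals $\lambda$ at $t=0.$ He proved that $\hat f_{nh}(x)$ is asymptotically normal if $h\sim(\log n)^{-\beta}$ with $0<\beta<1/2,$ the function $\phi_f$ is integrable, and $\ex|W|^\rho<\infty$ for some $\rho>3/2.$

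That paper stresses that its moment condition admits heavy tails. The condition serves to keep the logarithm on the correct branch, and it leaves no trace in the limit law. It is therefore natural to ask whether a tail condition is needed at all, and if so, which one.

Related work gives sufficient conditions. For L\'evy processes with a Gaussian part, Neumann and Rei\ss\ (2009) assume a moment of order greater than four. Gugushvili (2009) uses the distinguished logarithm under a second moment, and Gugushvili (2012) replaces it by derivatives of $\pe$ under a twelfth moment. For decompounding without noise we refer to Buchmann and Gr\"ubel (2003), van Es et al.\ (2007) and Coca (2018). The last of these requires only $\ex(\log^+|W|)^a<\infty$ for some $a>1.$ This is essentially the range in which $\sqrt n(\pe-\phi_X)$ converges weakly on compact intervals, see Cs\"org\H{o} (1981) and Marcus (1981). We know of no result on \eqref{fnh} for heavier tails, and of none showing that heavy tails can make it fail.

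The question is specific to the noisy model. Cs\"org\H{o} and Totik (1983) proved that, for every distribution, the empirical characteristic function converges almost surely and uniformly on $[-T_n,T_n]$ whenever $\log T_n=o(n).$ Since $|\phi_Y|\ge e^{-2\lambda},$ without noise the distinguished logarithm is uniformly consistent on such intervals for every $f.$ With noise, $\phi_X$ decays, and everything depends on the frequency at which the fluctuations of $\pe$ first become able to cancel it. We determine that frequency exactly.

We use the following conditions. The first is only an upper bound on the tails.

\begin{cnd}\label{cG}
The function $G:[0,\infty)\to(0,\infty)$ is continuous, nonincreasing and tends to zero. For some $0\le a<1$ and all $s>0$ it satisfies $G(su)/G(u)\to s^{-a}$ as $u\to\infty.$ Moreover,
\[
\limsup_{u\to\infty}\frac{\pr(\log|W|>u)}{G(u)}\le1.
\]
\end{cnd}

The second says that this bound is attained in a regular way.

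\begin{cnd}\label{cf}
The density $f$ vanishes on $(-\infty,0),$ the function $yf(y)$ is nonincreasing for large $y,$ and $\pr(\log W>u)\sim G(u)$ as $u\to\infty.$
\end{cnd}

\begin{cnd}\label{ch}
The bandwidth $h=h_n$ tends to zero and $1/h=O(\log n).$
\end{cnd}

Section \ref{main} gives the critical bandwidth and the main theorem. Section \ref{examples} works out examples, including the bandwidths of Gugushvili (2007), and discusses computation of the logarithm on a grid. The proofs are in Section \ref{proofs}.

\section{Main result}\label{main}

Let $m=m_n$ be the unique solution of
\begin{equation}\label{m}
m=n\lambda G(m).
\end{equation}
Then $m=n^{1/(1+a)+o(1)}$ and $m=o(n).$ In particular $m/\sqrt n\to\infty.$ Put
\[
\Lambda(\theta)=\log I_0(\theta)=\log\left(\frac1{2\pi}\int_0^{2\pi}e^{\theta\cos s}ds\right),
\qquad H(x)=\sup_{\theta\ge0}\{\theta x-\Lambda(\theta)\}.
\]
Thus $H$ is the large deviation rate function of the cosine of a uniform angle. It maps $[0,1)$ increasingly onto $[0,\infty),$ and $H(x)\ge x^2$ because $\Lambda(\theta)\le\theta^2/4.$ Define
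\begin{equation}\label{K}
K_0=1,\qquad K_a=\int_0^1\bigl(aH(x)\bigr)^{-a/(1+a)}dx\quad\text{for }0<a<1.
\end{equation}
The \emph{critical bandwidth} $h_*=h_{*,n}$ is given, for large $n,$ by
\begin{equation}\label{hstar}
\frac1{h_*^2}=2\log\left(\frac n{K_am}\right)-2\lambda.
\end{equation}
Equivalently, $e^{-\lambda-1/(2h_*^2)}=K_am/n.$

Our first result shows that the logarithm in \eqref{fnh} always exists, and locates the first close approach of $\pe$ to the origin.

\begin{prop}\label{plog}
(i) For every $f$ and $n\ge3,$ almost surely $\pe$ has no real zeros.

(ii) Assume Condition \ref{cG}. For every $c>0$ there is a $\delta>0$ such that
\[
\pr\left(\sup_{t^2\le h_*^{-2}-c}\left|\frac{\pe(t)}{\phi_X(t)}-1\right|\le1-\delta\right)\to1.
\]

(iii) Assume Conditions \ref{cG} and \ref{cf}, and let $\tau_n=\inf\{t>0:|\pe(t)|\le2/n\}.$ Then $\tau_n^2-h_*^{-2}\to0$ in probability.
\end{prop}

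We centre the estimator at the smoothed density
\[
f_h(x)=\frac1{2\pi}\int_{-1/h}^{1/h}e^{-itx}\phi_f(t)dt.
\]
If $\phi_f$ is integrable, then $f_h$ converges uniformly to the continuous version of $f.$

\begin{thm}\label{tmain}
Assume Conditions \ref{cG} and \ref{ch}.

(i) If $\limsup_n(h^{-2}-h_*^{-2})<0,$ then for every $x$
\begin{equation}\label{clt}
\frac{\sqrt n}{he^{1/(2h^2)}}\left(f_{nh}(x)-f_h(x)\right)\convd\mathcal N\left(0,\frac{e^{2\lambda}}{2\pi^2\lambda^2}\right),
\end{equation}
and $\hat f_{nh}(x)=f_{nh}(x)$ with probability tending to one.

(ii) If Condition \ref{cf} also holds and $\liminf_n(h^{-2}-h_*^{-2})>0,$ then for Lebesgue almost every $x$
\[
\pr\left(|f_{nh}(x)|>e^n\right)\to1.
\]
In particular, $|\hat f_{nh}(x)|=C\log n$ with probability tending to one.
\end{thm}

Hence \eqref{hstar} is the exact threshold for the class of densities in Condition \ref{cG}. An arbitrarily small fixed change in $h^{-2}$ separates the light-tailed limit law from an explosion.

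\begin{rem}
The constant $K_a$ can be understood as follows. By \eqref{m}, about $s^{-a}m$ observations have logarithms exceeding $sm.$ Moving $t$ by about $1/X_j$ rotates $e^{itX_j}$ freely and hardly affects the much smaller observations. Successive digits of $t$ can therefore be used to point successive terms of $\pe$ against $\phi_X.$

Near $\log X_j=sm$ there are $as^{-1-a}$ observations per unit of $\log X_j,$ and each such unit supplies one unit of entropy in the choice of $t.$ This buys an average projection $x$ determined by $as^{-1-a}H(x)=1.$ For $a>0$ the total displacement of $n\pe$ is then $m$ times
\begin{equation}\label{Kint}
\int_0^\infty H^{-1}\left(\frac{s^{1+a}}a\right)as^{-1-a}ds
=\int_0^1\int_{(aH(x))^{1/(1+a)}}^\infty as^{-1-a}\,ds\,dx=K_a.
\end{equation}
Since $H(x)\sim x^2$ at zero, $K_a\to\infty$ as $a\uparrow1,$ which is the Cs\"org\H{o}--Marcus boundary.
\end{rem}

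\begin{rem}
The optimisation in \eqref{Kint} is of the kind that gives the ground state of the continuous random energy model, see Bovier and Kurkova (2004). Our lower bound uses the multiscale second moment method described by Kistler (2015) and applied to random trigonometric sums by Arguin et al.\ (2017). The explosion comes from a fact familiar in Lagrange's problem of mean motion, see Weyl (1938): a trigonometric sum rotates with its fastest term whenever the other terms add up to something shorter. To use this, we have to cancel $n-1$ terms to within the length of a single one.
\end{rem}

\begin{rem}
The theorem leaves open the window $h^{-2}-h_*^{-2}\to0,$ and part (ii) does not identify the exceptional points. At $x=0$ the imaginary part of the logarithm drops out of \eqref{fnh}, so the mechanism just described does not operate there. Also, Gugushvili (2007) centres at $\ex\hat f_{nh}(x),$ whereas \eqref{clt} is centred at $f_h(x).$
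\end{rem}

\section{Examples and implementation}\label{examples}

For each tail below, a density satisfying Condition \ref{cf} can be chosen infinitely differentiable with all derivatives integrable. Thus the failures occur even when $\phi_f$ decays faster than every power.

\begin{exa}
Let $h=(\log n)^{-\beta}$ with $0<\beta<1/2,$ and suppose that for large $y$
\[
\pr(W>y)=\exp\left(-c(\log\log y)^{2\beta}\right).
\]
Then $a=0,$ and \eqref{m} and \eqref{hstar} give
\[
h^{-2}-h_*^{-2}=(\log n)^{2\beta}-2c(\log m)^{2\beta}+2\log(\lambda e^\lambda).
\]
Since $\log m\sim\log n,$ the estimator is asymptotically normal for $c>1/2$ and explodes for $c<1/2.$ By Markov's inequality, the moment of order $\rho>3/2$ can therefore be replaced by
\[
\ex\exp\left(c\,(\log\log(e+|W|))^{2\beta}\right)<\infty\quad\text{for some }c>1/2,
\]
and no $c<1/2$ would do.

The theorem also applies at $c=1/2.$ In that case
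\[
(\log n)^{2\beta}-(\log m)^{2\beta}\sim\beta(\log n)^{4\beta-1}.
\]
For $\beta>1/4$ the estimator explodes. For $\beta<1/4$ it is asymptotically normal if $\lambda e^\lambda<1$ and explodes if $\lambda e^\lambda>1.$
\end{exa}

\begin{exa}
If $\pr(W>y)=1/\log\log y$ for large $y,$ then $h_*^{-2}\sim2\log\log n.$ For this single density the estimator explodes for every $\lambda>0$ and every bandwidth $h\sim(\log n)^{-\beta}$ with $0<\beta<1/2.$
\end{exa}

\begin{exa}
If $\pr(W>y)=c(\log y)^{-a}$ for large $y,$ with $0<a<1,$ then
\[
\frac1{h_*^2}=\frac{2a}{1+a}\log n-\frac2{1+a}\log(c\lambda)-2\log K_a-2\lambda.
\]
Consequently $\ex(\log^+|W|)^a<\infty$ implies \eqref{clt} whenever $h\to0$ and $h^{-2}\le\frac{2a}{1+a}\log n+O(1).$ The factor $2a/(1+a)$ cannot be increased. A first logarithmic moment suffices for all $h^{-2}=\gamma\log n$ with $0<\gamma<1,$ and no logarithmic moment of lower order does.
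\end{exa}

In practice the logarithm is computed by following the argument along a grid. Section 3 of Gugushvili (2007) warns that a grid may miss turns of $\pe$ around the origin. Under heavy tails, missing them is what saves the estimator. With $\log$ denoting the principal branch, set
\[
L^{(k)}(t)=\lambda+\frac{t^2}2+\sum_{l=1}^k\log\frac{\pe(lt/k)}{\pe((l-1)t/k)}.
\]
For a fixed sample, $L^{(k)}(t)$ equals the distinguished logarithm once $k$ is large enough. Let $\tilde f_{nh}$ be defined by \eqref{fnh} with $L^{(n)}(t)$ in place of that logarithm.

\begin{prop}\label{pgrid}
Let $f$ be any density. If $h\to0$ and $ne^{-1/h^2}/\log n\to\infty,$ then \eqref{clt} holds for $\tilde f_{nh}(x)$ at every $x.$
\end{prop}

The threshold $h_*$ is therefore caused by insisting on an exactly continuous branch. It is not a limitation of the data.

\section{Proofs}\label{proofs}

Write $T=1/h$ and $T_*=1/h_*.$ The letter $C$ denotes constants that may change from line to line, and ``with high probability'' means with probability tending to one.

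Let $N_j$ be the number of jumps in $Y_j,$ and let $U_j$ be the logarithm of the largest absolute value of these jumps, with $U_j=-\infty$ if $N_j=0.$ Let $\mathcal F$ be the $\sigma$-field generated by the numbers and sizes of all jumps. It is independent of the $Z_j.$ Put
\[
p(u)=\pr(U_1>u)=1-e^{-\lambda\pr(\log|W|>u)},\qquad \nu(u)=\#\{j:U_j>u\}.
\]
Under Condition \ref{cG}, \eqref{m} and Chebyshev's inequality give, for fixed $s>0,$
\begin{equation}\label{count}
\nu(sm)\le(s^{-a}+o_P(1))m.
\end{equation}
Under Condition \ref{cf} we have $p(u)\sim\lambda G(u),$ and equality holds in \eqref{count}. The event
\[
\Omega_0=\{N_j\le n\text{ and }|Z_j|\le n\text{ for all }j\le n\}
\]
has high probability. On it, $|Y_j|\le ne^{U_j}$ and $|X_j|\le ne^{U_j}+n.$

We use three standard facts. First, by the theorem of Cs\"org\H{o} and Totik,
\begin{equation}\label{CT}
\sup_{|t|\le n}\Bigl|\frac1n\sum_je^{itY_j}-\phi_Y(t)\Bigr|=o_P(1),\qquad
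\sup_{|t|\le n}|\pe(t)-\phi_X(t)|=o_P(1).
\end{equation}
Second, $\phi_f(t)\to0,$ and so $\phi_Y(t)\to e^{-\lambda},$ as $t\to\infty.$ Third, the density of $tZ$ modulo $2\pi$ with respect to the uniform law is bounded by $C(1+1/t)$ for $t>0,$ and tends uniformly to $1$ as $t\to\infty.$

For $a>0$ we discretise \eqref{Kint}. Given $0<\varepsilon<1<A,$ take points $s_l=\varepsilon+ld,$ $0\le l\le k,$ with $s_k=A$ and $0<d<\varepsilon.$ For $1\le l\le k$ define
\[
B_l=\{j:s_{l-1}m<U_j\le s_lm\},\qquad n_l=\#B_l,\qquad q_l=s_{l-1}^{-a}-s_l^{-a},
\]
and define $x_l$ and $\theta_l$ by
\[
q_lH(x_l)=d,\qquad\theta_l=H'(x_l).
\]
The $q_l$ decrease, so the $\theta_l$ increase. Since $\theta_lx_l-\Lambda(\theta_l)=H(x_l),$
\begin{equation}\label{dual}
\frac{d+q_l\Lambda(\theta_l)}{\theta_l}=q_lx_l.
\end{equation}
As $d\to0,$ the sum $\sum_lq_lx_l$ converges to the first integral in \eqref{Kint} restricted to $[\varepsilon,A].$ Moreover, \eqref{dual} and $H(x)\ge x^2$ give $d/\theta_1\le\sqrt{q_1d}.$ As $q_1\le d\varepsilon^{-1-a},$ this yields
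\begin{equation}\label{theta1}
\varepsilon/\theta_1\le\varepsilon^{(1-a)/2}.
\end{equation}

Our first two lemmas concern
\[
\zeta_j(t)=e^{itX_j}-e^{itY_j-t^2/2}.
\]
Given $\mathcal F,$ these variables are independent and centred.

\begin{lem}\label{llow}
Under Condition \ref{cG}, for every $\delta>0,$
\[
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\pr\Bigl(\sup_{0\le t\le n}\Bigl|\sum_{j:U_j\le\varepsilon m}\zeta_j(t)\Bigr|>\delta m\Bigr)=0.
\]
\end{lem}

\begin{proof}
Choose $\sigma>0$ with $(1+\sigma)/2<1/(1+a).$ Let $u\ge n^\sigma,$ and let $B$ be an $\mathcal F$-measurable subset of $\{j:U_j\le u\}.$ Hoeffding's inequality, applied to real and imaginary parts, gives
\[
\pr\Bigl(\Bigl|\sum_{j\in B}\zeta_j(t)\Bigr|>4\sqrt{u\,\#B}\Bigm|\mathcal F\Bigr)\le4e^{-4u}.
\]
On $\Omega_0$ the sum is Lipschitz in $t$ with constant $4n^2e^u.$ For large $n,$ a grid in $[0,n]$ with mesh $(4n^2e^u)^{-1}$ has at most $e^{2u}$ points. Hence on $\Omega_0,$ outside an event of probability at most $4e^{-2u},$
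\begin{equation}\label{block}
\sup_{0\le t\le n}\Bigl|\sum_{j\in B}\zeta_j(t)\Bigr|\le4\sqrt{u\,\#B}+1.
\end{equation}

Let $u_i=2^{-i}\varepsilon m,$ and let $I=O(\log n)$ be the largest index with $u_I\ge n^\sigma.$ Apply \eqref{block} to $\{j:u_{i+1}<U_j\le u_i\}$ for $0\le i<I,$ and to $\{j:U_j\le u_I\}.$ The last set contributes $O(n^{(1+\sigma)/2})=o(m).$

Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $np(sm)\le Cs^{-(1+a)/2}m$ for $n^\sigma/m\le s\le1$ and large $n.$ By Jensen's inequality,
\[
\ex\sum_{i<I}\sqrt{u_i\nu(u_{i+1})}\le Cm\sum_{i\ge0}(2^{-i}\varepsilon)^{(1-a)/4}\le Cm\varepsilon^{(1-a)/4}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lup}
Under Condition \ref{cG}, for every sequence $t_n\to\infty$ and every $\delta>0,$ with high probability
\[
\sup_{t_n\le t\le n}\Bigl|\sum_{j=1}^n\zeta_j(t)\Bigr|\le(K_a+\delta)m.
\]
\end{lem}

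\begin{proof}
By Lemma \ref{llow} it suffices to treat the indices with $U_j>\varepsilon m,$ for small $\varepsilon.$ There are $O_P(m)$ of them, so their terms $e^{itY_j-t^2/2}$ contribute $o_P(m).$ A modulus is approximated to any relative accuracy by the largest projection on finitely many directions. We therefore need only bound
\[
\sum_{j:U_j>\varepsilon m}\cos(tX_j-\alpha)
\]
for a fixed $\alpha.$ If $a=0,$ the required bound is \eqref{count}.

Let $a>0$ and put $R_l(t)=\sum_{j\in B_l}\cos(tX_j-\alpha).$ The near uniformity of $tZ_j$ modulo $2\pi$ gives
\[
\ex\left[e^{\theta_l\cos(tX_j-\alpha)}\mid\mathcal F\right]\le e^{\Lambda(\theta_l)+o(1)}
\]
uniformly in $t\ge t_n.$ Thus, for $i\le k$ and $\delta'>0,$ the conditional probability of
\[
\sum_{l\le i}\theta_lR_l(t)>(s_i+\delta')m+\sum_{l\le i}n_l(\Lambda(\theta_l)+o(1))
\]
is at most $e^{-(s_i+\delta')m}.$ On $\Omega_0$ the left-hand side is determined to within $1$ by its values on a grid of $\exp(s_im+O(\log n))$ points. As $\delta'$ is arbitrary, a union bound shows that
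\[
\sum_{l\le i}\theta_lR_l(t)\le s_im+\sum_{l\le i}n_l\Lambda(\theta_l)+o_P(m),
\]
uniformly in $i\le k$ and $t_n\le t\le n.$

Multiply the $i$th inequality by $1/\theta_i-1/\theta_{i+1}\ge0,$ where $1/\theta_{k+1}=0,$ and add. With $c_l=\Lambda(\theta_l)/\theta_l$ this gives
\[
\sum_{l\le k}R_l(t)\le m\Bigl(\frac\varepsilon{\theta_1}+\sum_{l\le k}\frac d{\theta_l}\Bigr)+\sum_{l\le k}n_lc_l+o_P(m).
\]
By convexity of $\Lambda$ the $c_l$ increase, and they lie in $[0,1].$ Setting $c_0=0$ and $c_{k+1}=1,$ we obtain from \eqref{count}
\[
\sum_{l\le k}n_lc_l+\nu(Am)=\sum_{l=1}^{k+1}(c_l-c_{l-1})\nu(s_{l-1}m)
\le m\Bigl(\sum_{l\le k}q_lc_l+A^{-a}\Bigr)+o_P(m).
\]
Together with \eqref{dual} and \eqref{theta1}, this yields
\[
\sum_{j:U_j>\varepsilon m}\cos(tX_j-\alpha)\le m\Bigl(\varepsilon^{(1-a)/2}+\sum_{l\le k}q_lx_l+A^{-a}\Bigr)+o_P(m).
\]
By \eqref{Kint}, the bracket is arbitrarily close to $K_a$ if $\varepsilon$ is small, $A$ is large and $d$ is small.
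\end{proof}

The next lemma is the main step in the opposite direction. Rank the observations by decreasing $U_j.$ Let $r_j$ be the rank of the $j$th observation, and let a subscript $(r)$ refer to the observation of rank $r.$ Almost surely, ties occur only at $-\infty,$ and we break them arbitrarily. Define
\[
S_r(t)=\sum_{j:r_j\ge r}e^{itX_j},\qquad S=S_2,
\]
so that $n\pe(t)=S(t)+e^{itX_{(1)}}.$

\begin{lem}\label{lhit}
Assume Conditions \ref{cG} and \ref{cf}. Fix $c>0$ and put $t_0=(T_*^2+c)^{1/2}.$ Then with high probability
\[
\Leb\{t:|t-t_0|\le1/n,\ |S(t)|<1\}\ge e^{-n}.
\]
\end{lem}

\begin{proof}
By \eqref{hstar}, $ne^{-\lambda-t_0^2/2}=\kappa m,$ where $\kappa=K_ae^{-c/2}<K_a.$ Fix $0<\eta\le1/8,$ and require also $\kappa+4\eta<1$ if $a=0.$ Given $\delta>0,$ we show that the assertion holds with probability at least $1-2\delta-o(1).$ We choose $A$ first, then $\varepsilon,$ then $d.$ Write
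\[
Q=\nu(Am)=(A^{-a}+o_P(1))m,\qquad J=[t_0,t_0+n^{-2}].
\]

\emph{Step 1: the largest observations are well separated.} Let
\[
w_j=e^{-U_j}\sum_{i:U_i<U_j}|X_i|,\qquad D=\sum_{j:U_j>Am}\frac{w_j}{r_j}.
\]
The density $g(u)=e^uf(e^u)$ of $\log W$ is eventually nonincreasing. For large $u$ we thus have $g(u/2)\le(4/u)\pr(\log W>u/4)\le Cp(u)/u,$ and
\[
\ex\left[|X_1|1_{\{U_1<u\}}\right]\le1+\lambda\int_0^{e^u}yf(y)dy
\le1+\lambda e^{u/2}+\lambda e^ug(u/2)\le Ce^u\frac{p(u)}u.
\]
Fix $i\ne j$ and condition on $U_j=u.$ On $\{U_i<u\}$ the rank $r_j$ equals $1$ plus a binomial $(n-2,p(u))$ variable that is independent of the $i$th observation. The reciprocal of this quantity has mean at most $1/((n-1)p(u)).$ Summing over $i$ and $j,$ we obtain for large $n$
\[
\ex D\le Cn\ex\left[U_1^{-1}1_{\{U_1>Am\}}\right]\le C\frac{np(Am)}{Am}\le\frac CA,
\]
with $C$ independent of $A.$

Choose $A$ so large that $\pr(4\pi D>\eta)\le\delta$ for large $n.$ If $a>0,$ require also that the first integral in \eqref{Kint}, restricted to $(0,A],$ exceeds $\kappa.$ On $\{4\pi D\le\eta\}$ the numbers $y_r=\eta+4\pi w_{(r)}$ satisfy
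\begin{equation}\label{err}
\sum_{r\le i}y_r\le2\eta i,\qquad1\le i\le Q.
\end{equation}

\emph{Step 2: approximate cancellation.} We claim that, with probability at least $1-\delta-o(1),$ the set
\[
E_{Q+1}=\{t\in J:|S_{Q+1}(t)|\le(1-3\eta)Q\}
\]
has measure at least $e^{-Cm},$ where $C$ may depend on the constants chosen.

By \eqref{CT}, and since $\nu(\varepsilon m)=o_P(n)$ and $\phi_Y(t)\to e^{-\lambda},$
\[
\sum_{j:U_j\le\varepsilon m}e^{itY_j-t^2/2}=(\kappa+o_P(1))m
\]
uniformly on $J.$ By Lemma \ref{llow}, for small $\varepsilon$ we therefore have, with probability at least $1-\delta-o(1),$
\begin{equation}\label{bulk}
\sup_{t\in J}\Bigl|\sum_{j:U_j\le\varepsilon m}e^{itX_j}-\kappa m\Bigr|\le(\eta A^{-a}+o(1))m.
\end{equation}
If $a=0,$ only $o_P(m)$ indices satisfy $\varepsilon m<U_j\le Am.$ Since $\kappa+\eta<1-3\eta,$ the claim then holds with $E_{Q+1}=J.$

Let $a>0.$ Take $\varepsilon$ and $d$ small enough that also $\sum_lq_lx_l>\kappa,$ and define $\varrho\in(0,1)$ by $\varrho\sum_lq_lx_l=\kappa.$ On an enlarged probability space, couple each $Z_j$ with a uniform angle $\Phi_j$ so that $e^{i\Phi_j}=e^{it_0Z_j}$ with probability $1-o(1).$ The pairs $(Z_j,\Phi_j)$ can be taken i.i.d.\ and independent of $\mathcal F.$ On $\Omega_0$ we have $|(t-t_0)Z_j|\le1/n$ for $t\in J.$ Hence, uniformly on $J,$
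\begin{equation}\label{couple}
\sum_{j\in B_l}e^{itX_j}=\sum_{j\in B_l}e^{i(\Phi_j+tY_j)}+o_P(m).
\end{equation}

We now condition on the sets $B_1,\ldots,B_k,$ and may assume that $n_l=(q_l+o(1))m.$ The pairs $(Y_j,\Phi_j)$ remain independent. With $\eta'=\eta A^{-a}/\sum_lq_l,$ consider the events
\[
\mathcal E_l(t)=\Bigl\{\Bigl|\frac1{n_l}\sum_{j\in B_l}e^{i(\Phi_j+tY_j)}+\varrho x_l\Bigr|<\eta'\Bigr\}.
\]
For fixed $t$ the summands are i.i.d.\ and uniform on the unit circle. This law has Cram\'er rate function $z\mapsto H(|z|)$ in the open unit disc. The probability $\pi_l$ of $\mathcal E_l(t)$ does not depend on $t,$ and the lower bound for open sets in Cram\'er's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.30) gives
\begin{equation}\label{pil}
\pi_l\ge\exp\{-n_l(H(\varrho x_l)+o(1))\}\ge e^{-(d+o(1))m}.
\end{equation}

Next we show that the events at two points are almost independent if the points are not too close. Put $b_0=e^{s_{l-1}m}$ and $b_1=e^{s_lm}.$ Let $\psi\ge0$ be $2\pi$-periodic with mean $1,$ and let $\Delta>0.$ Singling out the largest jump by the Mecke formula for Poisson processes, we get
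\[
\ex\left[\psi(\Delta Y_1)1_{\{b_0<e^{U_1}\le b_1\}}\right]
=\lambda\ex\int_{b_0\vee e^{U_1}<y\le b_1}\psi(\Delta(y+Y_1))f(y)dy,
\]
where the expectations are unconditional. The density $f$ is nonincreasing on $[b_0,\infty).$ Splitting the range of integration into periods therefore shows that the integral is at most the integral of $f$ over the same range, plus $2\pi f(b_0)/\Delta.$ Furthermore, $f(b_0)\le C/b_0$ and $\pr(b_0<e^{U_1}\le b_1)\ge1/n.$ So for $j\in B_l,$ the conditional density of $\Delta Y_j$ modulo $2\pi$ with respect to the uniform law is at most $1+Cn/(\Delta b_0).$

Let $\Delta_l=n^3e^{-s_{l-1}m}.$ The angle $\Phi_j+tY_j$ is uniform and independent of $Y_j.$ If $|t-t'|\ge\Delta_l,$ it follows that $(\Phi_j+tY_j,\Phi_j+t'Y_j)$ has density at most $1+Cn^{-2}$ with respect to the uniform law on the torus. Consequently
\[
\pr(\mathcal E_l(t)\cap\mathcal E_l(t'))\le(1+Cn^{-2})^n\pi_l^2=(1+o(1))\pi_l^2.
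\]
For closer pairs we use the trivial bound $\pi_l.$

Let $V$ be the measure of the set of $t\in J$ for which all the $\mathcal E_l(t)$ occur. Then $\ex V=n^{-2}\prod_l\pi_l.$ Classify the pairs $(t,t')$ by the largest $i,$ if any, with $|t-t'|<\Delta_i.$ Independence of the blocks gives
\[
\frac{\ex V^2}{(\ex V)^2}\le(1+o(1))\Bigl(1+\sum_{i=1}^k2n^2\Delta_i\prod_{l\le i}\pi_l^{-1}\Bigr).
\]
By \eqref{pil}, the $i$th summand is at most
\[
\exp\{-(s_{i-1}-id-o(1))m\}=\exp\{-(\varepsilon-d-o(1))m\},
\]
which tends to zero. Chebyshev's inequality shows that $V\ge\frac12\ex V\ge e^{-Cm}$ with high probability.

At a point $t$ counted by $V,$ the sums in \eqref{couple} add up to within $(\eta A^{-a}+o_P(1))m$ of $-\kappa m.$ Combined with \eqref{bulk}, this gives $|S_{Q+1}(t)|\le(2\eta+o_P(1))Q.$ Since $2\eta<1-3\eta,$ the claim follows.

\emph{Step 3: cancellation to within one term.} This step is deterministic. We work on $\Omega_0$ and on the events of Steps 1 and 2, and construct sets $E_Q,E_{Q-1},\ldots,E_2$ in turn.

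Given $E_{r+1},$ partition the line into cells of length $2\pi/X_{(r)}.$ We have $X_{(r)}\ge e^{U_{(r)}}-n\ge e^{U_{(r)}}/2$ and $|S_{r+1}'|\le w_{(r)}e^{U_{(r)}}.$ Thus $S_{r+1}$ varies by at most $4\pi w_{(r)}$ on each cell. In every cell that meets $E_{r+1},$ pick a point $t'\in E_{r+1},$ put $z=S_{r+1}(t'),$ and choose a unit complex number $\omega$ as described below. Let $E_r$ consist of the points $t$ of these cells for which $|e^{itX_{(r)}}-\omega|\le\eta.$ Then
\[
\Leb(E_r)\ge\frac\eta\pi\Leb(E_{r+1}),\qquad|S_r(t)-(z+\omega)|\le y_r\quad\text{for }t\in E_r.
\]

For $r\ge4$ choose $\omega$ opposite to $z$ (arbitrarily if $z=0$), so that $|z+\omega|=\bigl||z|-1\bigr|.$ Then $|S_r|\le v_r$ on $E_r,$ where
\[
v_{Q+1}=(1-3\eta)Q,\qquad v_r=\max(v_{r+1}-1,1)+y_r.
\]
Unrolling this recursion and using \eqref{err}, we find for large $n$ that
\[
v_4\le\max\Bigl\{v_{Q+1}-(Q-3)+2\eta Q,\ \max_{4\le i\le Q}(5-i+2\eta i)\Bigr\}
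=\max\{3-\eta Q,1+8\eta\}\le2.
\]
For $r=3$ we thus have $|z|\le2,$ and can choose $\omega$ with $|z+\omega|=1.$ This gives $\bigl||S_3|-1\bigr|\le y_3$ on $E_3.$ For $r=2$ choose $\omega$ opposite to $z$ again. Then on $E_2$
\[
|S|\le y_2+y_3\le6\eta<1.
\]
Every point of $E_2$ is within $4\pi Qe^{-Am}$ of $J,$ and so within $1/n$ of $t_0.$ Finally, $\Leb(E_2)\ge(\eta/\pi)^Qe^{-Cm}\ge e^{-n}$ for large $n,$ because $Q$ and $m$ are $o(n).$
\end{proof}

\begin{proof}[Proof of Proposition \ref{plog}]
(i) The map $\vartheta\mapsto\sum_je^{i\vartheta_j}$ from $\mathbb R^n$ to $\mathbb C$ has rank two, except on the countable union of lines where all $\vartheta_j$ are congruent modulo $\pi.$ For $n\ge3$ its zero set is therefore contained in countably many submanifolds of dimension at most $n-2.$ The cone over this set is Lebesgue null. Since $(X_1,\ldots,X_n)$ has a density, almost surely no multiple of it lies in the zero set.

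(ii) By symmetry it suffices to consider $t\ge0.$ By \eqref{CT} we can let $t_n\to\infty$ so slowly that $\sup_{0\le t\le t_n}|\pe(t)/\phi_X(t)-1|=o_P(1).$ For $t\ge t_n$ write
\[
\frac{\pe(t)}{\phi_X(t)}-1=\frac{n^{-1}\sum_je^{itY_j}-\phi_Y(t)}{\phi_Y(t)}+\frac{e^{t^2/2}}{n\phi_Y(t)}\sum_j\zeta_j(t).
\]
The first term is uniformly $o_P(1).$ If $t^2\le T_*^2-c,$ then Lemma \ref{lup} and \eqref{hstar} bound the modulus of the second by $e^{-c/2}+o_P(1).$ Any $\delta<1-e^{-c/2}$ will do.

(iii) On the event in (ii), $|\pe(t)|\ge\delta|\phi_X(t)|\ge\delta e^{-\lambda}K_am/n>2/n$ whenever $t^2\le T_*^2-c.$ On the event in Lemma \ref{lhit} there is a $t$ within $1/n$ of $(T_*^2+c)^{1/2}$ with $|\pe(t)|<2/n.$ As $c>0$ is arbitrary, the result follows.
\end{proof}

The following lemma treats the linear part of the estimator. Its first statement is a variant of the supersmooth limit theorem of van Es and Uh (2004), which is also used in Gugushvili (2007). We include a proof to show that no moments are needed.

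\begin{lem}\label{llin}
Let $f$ be any density and put $\varepsilon_n(t)=\pe(t)/\phi_X(t)-1.$ If $T\to\infty$ and $ne^{-T^2}\to\infty,$ then
\[
\frac{\sqrt n\,Te^{-T^2/2}}{2\pi\lambda}\int_{-T}^Te^{-itx}\varepsilon_n(t)dt\convd\mathcal N\left(0,\frac{e^{2\lambda}}{2\pi^2\lambda^2}\right)
\]
and
\[
\sqrt n\,Te^{-T^2/2}\,\ex\int_{-T}^T|\varepsilon_n(t)|^2dt\to0.
\]
\end{lem}

\begin{proof}
The first expression equals $e^\lambda(2\pi\lambda)^{-1}n^{-1/2}\sum_j(\chi_n(X_j)-\ex\chi_n(X)),$ where
\[
\chi_n(y)=2Te^{-T^2/2}\operatorname{Re}\int_0^Te^{it(y-x)+t^2/2-\lambda\phi_f(t)}dt.
\]
Substitute $t=T-v/T.$ Since $t^2/2-T^2/2=-v+v^2/(2T^2)\le-v/2$ for $0\le v\le T^2,$ we get $|\chi_n|\le4e^\lambda.$ Dominated convergence also gives $\chi_n(y)-2\cos(T(y-x))\to0$ for each $y.$ As $X$ has a density, the Riemann--Lebesgue lemma shows that the variance of $\chi_n(X)$ tends to $2.$ Lindeberg's theorem now applies.

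For the second statement, note that $\ex|\varepsilon_n(t)|^2\le e^{4\lambda+t^2}/n$ and $\int_0^Te^{t^2}dt\le e^{T^2}/T.$ The expression is therefore $O(e^{T^2/2}/\sqrt n).$
\end{proof}

We also need to know that the real part of the logarithm is harmless.

\begin{lem}\label{lreal}
For every $f,$ $n\ge3$ and $t>0$ we have $\ex(\log|\pe(t)|)^2\le C\log^2(n+n/t).$
\end{lem}

\begin{proof}
Given everything except $Z_1,$ we have $n|\pe(t)|=|z+e^{itZ_1}|\ge|\sin(tZ_1-\alpha)|$ for some constants $z$ and $\alpha.$ Hence $\pr(|\pe(t)|\le y)\le Cn(1+1/t)y$ for $y>0.$ Since $|\pe|\le1,$ integrating this tail bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}]
(i) By Proposition \ref{plog}(ii), with high probability $|\varepsilon_n|\le1-\delta$ on $[-T,T].$ On this event, uniqueness of the continuous branch gives
\[
\Log\left(e^{\lambda+t^2/2}\pe(t)\right)=\lambda\phi_f(t)+\log(1+\varepsilon_n(t)),
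\]
and $|\log(1+\varepsilon_n)-\varepsilon_n|\le|\varepsilon_n|^2/\delta.$ Moreover, for large $n,$
\[
ne^{-T^2}\ge ne^{-T_*^2}=e^{2\lambda}K_a^2m^2/n\to\infty.
\]
Thus \eqref{clt} follows from Lemma \ref{llin}. On the same event $|f_{nh}(x)|=O(T)=O(\sqrt{\log n}),$ so the truncation is inactive.

(ii) Choose $c>0$ with $T^2\ge T_*^2+2c$ for large $n.$ Put
\[
\xi=X_{(1)},\qquad R=\max_{r\ge2}|X_{(r)}|,
\]
and
\[
\ell(t)=\Leb\{s\in[0,t]:|S(s)|<1\},\qquad\Theta=\int_0^T\ell(t)dt.
\]
With $t_0$ as in Lemma \ref{lhit}, we have $T-t_0\ge c/(2T)\ge2/n$ for large $n.$ That lemma gives, with high probability,
\begin{equation}\label{Theta}
\Theta\ge e^{-n}/n.
\end{equation}

Fix $\gamma>1$ with $a\gamma<1.$ Since $np(Ln^\gamma)\to\infty$ for every $L>0,$ we have $U_{(2)}/n^\gamma\to\infty$ in probability. Given $U_{(2)}=u,$ the probability that $U_{(1)}>u+4n^\gamma$ equals $p(u+4n^\gamma)/p(u).$ By regular variation, this ratio tends to $1$ as $u/n^\gamma\to\infty.$ On $\Omega_0$ it follows that, with high probability,
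\begin{equation}\label{gap}
\xi\ge Re^{3n^\gamma},\qquad R\ge e^{n^\gamma}/2.
\end{equation}

We next compute the winding. Write $L(t)$ for the distinguished logarithm in \eqref{fnh}. We claim that
\begin{equation}\label{wind}
\operatorname{Im}L(t)=\xi\ell(t)+O(RT),\qquad0\le t\le T.
\end{equation}
The functions $|S|^2-1$ and $\operatorname{Re}S$ extend to entire functions that are bounded by $n^2e^{2R|z|}$ and are at least $1$ at the origin. By Jensen's formula on the disc of radius $eT,$ they have $O(RT)$ zeros in $[0,T].$ These zeros split $[0,T]$ into $O(RT)$ intervals, inside each of which both functions have constant sign.

On an interval where $|S|<1,$ write $n\pe=e^{it\xi}(1+Se^{-it\xi}).$ The second factor stays in the right half-plane. So the argument of $\pe$ changes by $\xi$ times the length travelled, up to an error of at most $\pi.$ On an interval where $|S|>1,$ write $n\pe=S(1+e^{it\xi}/S).$ Each factor stays in a half-plane, so the argument changes by at most $2\pi.$ Adding up proves \eqref{wind}.

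By Lemma \ref{lreal} and Condition \ref{ch}, $\int_0^T|\operatorname{Re}L(t)|dt=O_P(\log^3n),$ which is at most $R$ with high probability. Let $\Omega_n$ be the event on which this bound, \eqref{Theta} and \eqref{gap} hold and $\pe$ has no real zeros. Then $\pr(\Omega_n)\to1.$ Since $L(-t)=\overline{L(t)},$
\[
\pi\lambda f_{nh}(x)=\int_0^T\{\cos(tx)\operatorname{Re}L(t)+\sin(tx)\operatorname{Im}L(t)\}dt.
\]
On $\Omega_n$ we therefore have, uniformly in $x,$
\[
\pi\lambda f_{nh}(x)=\xi\Theta\Psi_n(x)+O(RT^2),\qquad
\Psi_n(x)=\frac1\Theta\int_0^T\sin(tx)\ell(t)dt.
\]
By \eqref{Theta} and \eqref{gap}, for large $n$ this implies $|f_{nh}(x)|\ge R>e^n$ at every $x$ with $|\Psi_n(x)|\ge e^{-n^\gamma}.$

It remains to show that $\Psi_n$ is rarely smaller than this. The function $z\mapsto e^{iTz}\Psi_n(z)$ is entire and bounded by $1$ in the closed upper half-plane. As $\ell$ is nonnegative and nondecreasing, $|\Psi_n(i)|\ge\frac12\sinh(T/2)\ge1$ for large $n.$ The logarithm of the modulus of a bounded analytic function is dominated by the Poisson integral of its boundary values, so
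\[
-T\le\frac1\pi\int_{-\infty}^\infty\frac{\log|\Psi_n(x)|}{1+x^2}dx.
\]
Since $|\Psi_n|\le1$ on the real line, we obtain on $\Omega_n$
\[
\int_{-\infty}^\infty1_{\{|\Psi_n(x)|<e^{-n^\gamma}\}}\frac{dx}{1+x^2}\le\frac{\pi T}{n^\gamma}.
\]
The right-hand side is summable in $n.$ By Fubini's theorem, for almost every $x,$
\[
\sum_n\pr\left(\Omega_n\cap\{|\Psi_n(x)|<e^{-n^\gamma}\}\right)<\infty.
\]
For such $x$ the terms of this series tend to zero, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pgrid}]
Call $t\in[-T,T]$ good if $|\varepsilon_n(lt/n)|\le1/2$ for $l=1,\ldots,n.$ By Hoeffding's inequality, a given $t$ fails to be good with probability at most
\[
4n\exp\left(-e^{-4\lambda}ne^{-T^2}/16\right)\le n^{-10}
\]
for large $n.$

The function $\phi_f$ is uniformly continuous and $T/n\to0.$ So the increments of $\lambda\phi_f$ between consecutive points $lt/n$ tend to zero uniformly. For good $t,$ the argument of $1+\varepsilon_n$ lies in $[-\pi/6,\pi/6]$ at each of these points. Hence each principal logarithm in $L^{(n)}(t)$ equals the corresponding increment of $\lambda\phi_f(s)-s^2/2+\log(1+\varepsilon_n(s)).$ The sum telescopes, and the remainder
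\[
\mathcal R(t)=L^{(n)}(t)-\lambda\phi_f(t)-\varepsilon_n(t)
\]
satisfies $|\mathcal R(t)|\le|\varepsilon_n(t)|^2$ for good $t.$

For the remaining $t$ we have $|\mathcal R(t)|\le C(n+|\log|\pe(t)||).$ By the Cauchy--Schwarz inequality and Lemma \ref{lreal}, the expected integral of $|\mathcal R|$ over these $t$ is $O(Tn^{-4}).$ Lemma \ref{llin} now gives the result.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABH} L.-P. Arguin, D. Belius and A.J. Harper (2017). Maxima of a randomized Riemann zeta function, and branching random walks. \emph{Ann. Appl. Probab.} 27, 178--215.
\bibitem{BGT} N.H. Bingham, C.M. Goldie and J.L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{BK} A. Bovier and I. Kurkova (2004). Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40, 481--495.
\bibitem{BG} B. Buchmann and R. Gr\"ubel (2003). Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31, 1054--1074.
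\bibitem{Coca} A.J. Coca (2018). Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849.
\bibitem{Cs} S. Cs\"org\H{o} (1981). Limit behaviour of the empirical characteristic function. \emph{Ann. Probab.} 9, 130--144.
\bibitem{CsT} S. Cs\"org\H{o} and V. Totik (1983). On how long interval is the empirical characteristic function uniformly consistent? \emph{Acta Sci. Math. (Szeged)} 45, 141--149.
\bibitem{DZ} A. Dembo and O. Zeitouni (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\bibitem{EGS} B. van Es, S. Gugushvili and P. Spreij (2007). A kernel type nonparametric density estimator for decompounding. \emph{Bernoulli} 13, 672--694.
\bibitem{EU} A.J. van Es and H.-W. Uh (2004). Asymptotic normality of nonparametric kernel type deconvolution density estimators: crossing the Cauchy boundary. \emph{J. Nonparametr. Stat.} 16, 261--277.
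\bibitem{G07} S. Gugushvili (2007). Decompounding under Gaussian noise. arXiv:0711.0719.
\bibitem{G09} S. Gugushvili (2009). Nonparametric estimation of the characteristic triplet of a discretely observed L\'evy process. \emph{J. Nonparametr. Stat.} 21, 321--343.
\bibitem{G12} S. Gugushvili (2012). Nonparametric inference for discretely sampled L\'evy processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 282--307.
\bibitem{Ki} N. Kistler (2015). Derrida's random energy models: from spin glasses to the extremes of correlated random fields. In \emph{Correlated Random Systems: Five Different Methods}, Lecture Notes in Math. 2143. Springer.
\bibitem{Ma} M.B. Marcus (1981). Weak convergence of the empirical characteristic function. \emph{Ann. Probab.} 9, 194--201.
\bibitem{NR} M.H. Neumann and M. Rei\ss\ (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15, 223--248.
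\bibitem{We} H. Weyl (1938). Mean motion. \emph{Amer. J. Math.} 60, 889--896.
\end{thebibliography}

\end{document}
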